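\documentclass{article}
\usepackage{amsmath}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{On the smooth stabilization of \emph{potential-free} underactuated systems by the \emph{Lyapunov constraint based} method}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we ask whether the Lyapunov constraint based (LCB) method can stabilize simple underactuated Hamiltonian systems with no potential force along the unactuated directions. By Brockett's condition, no continuous time-invariant law makes a rest state of such a system asymptotically stable. We show that, if the system is analytic and locally controllable (on the zero level of its conserved momenta, if it has any), then the rest state can be made Lyapunov stable by a time-invariant law which is affine in the momenta and $C^{\infty}$ everywhere, the equilibrium included, and which has a $C^{\infty}$ Lyapunov function. We also show that the controlled Hamiltonians method gives no law for these systems, and that almost every small sublevel set of any smooth Lyapunov function has zero Euler characteristic. As a by-product, we obtain necessary and sufficient conditions for smooth stabilizability in two classes of analytic potential-free systems: a generic class and that of free-floating mechanisms. The attitude of a rigid body with torques about two principal axes turns out to be stabilizable, whatever its moments of inertia.
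\end{abstract}

\section{Introduction}

The \emph{controlled Hamiltonians (CH) method} \cite{cblmw,chang}, which is the Hamiltonian form of energy shaping, and the \emph{Lyapunov constraint based (LCB) method} \cite{hocs,gym} have the same kind of output: a smooth time-invariant control law and a smooth Lyapunov function for the closed loop. Grillo, Salomone and Zuccalli \cite{gsz} proved that the LCB method contains every method with such an output. They also proved that the two methods coincide when the Hamiltonian and the Lyapunov function are \emph{simple}, i.e. of the form kinetic plus potential energy.

In Ref. \cite{gsz} the goal is stability in the sense of Lyapunov, and the Lyapunov function is only asked not to increase. Brockett's necessary condition \cite{brockett} concerns asymptotic stability, so it sets no evident limit to the maximal method. This suggests a question: \emph{can the LCB method stabilize the mechanical systems that violate Brockett's condition?}

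The standard systems of that kind are the underactuated ones with no potential force along the unactuated directions \cite{rey}. We call them \emph{potential-free}. They include a spacecraft with two torques, a horizontal manipulator with a passive joint and a free-floating robot. The existence theorems for energy shaping in Refs. \cite{chang,gsz2} do not apply to them, because their linearization contains an uncontrollable double integrator. Controllable systems in this class are usually stabilized with time-dependent laws \cite{coron,morin} or discontinuous ones \cite{clss}, and discontinuous laws have been used for non-asymptotic stabilization too \cite{kz}. The results that we know for smooth time-invariant laws are negative. For the spacecraft, Byrnes and Isidori \cite{bi} excluded asymptotic stability and showed that certain laws give instability.

The main goal of this paper is to answer the question affirmatively, for analytic potential-free systems that are locally controllable. Conserved momenta are allowed, and then controllability is needed only on their zero level. The law that we construct is affine in the momenta and is $C^{\infty}$ \emph{at the equilibrium}, which is where the difficulty lies. The stability is not asymptotic, and we give no estimate of its modulus. As far as we know, the result is new even for the spacecraft.

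We also show why such laws are out of reach of the usual constructions. For a potential-free system, the matching conditions of the general CH method have no positive definite solution, simple or not. Moreover, almost every small sublevel set of any Lyapunov function has Euler characteristic zero, so that function can be neither analytic nor convex. Kvalheim and Koditschek \cite[Theorem 2]{kk} obtained this restriction on the Euler characteristic for strictly invariant sets. Our contribution is that no strictness is needed for the systems at hand.

Several ingredients of the construction are known. Smooth vector fields that are stable because of a shrinking sequence of invariant neighborhoods, which are not balls, were built by Bonatti and Villadelprat \cite{bv}. Enciso and Peralta-Salas \cite{ep} have recently used toroidal barriers to stabilize a particle in a magnetic field. Closed trajectories with controllable linearization are the basis of Coron's return method \cite{coron} (see also \cite{sontag}), and the assignment of their multipliers goes back to Brunovsk\'y \cite{bru}. What we add is a way of building the barriers with the given actuators, using laws that are affine in the momenta and vanish near the target configuration. Such laws can be made arbitrarily $C^{\infty}$-small by rescaling time, and so infinitely many of them can be superposed.

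\bigskip{}

Section 2 recalls the two methods and collects the tools that we need. Section 3 contains the obstructions to energy shaping and the restriction on Lyapunov functions. Section 4 is devoted to the construction of the control law. In Section 5 we identify two classes of systems in which the LCB method stabilizes everything that can be stabilized, and we give examples. For background on geometric control and on degree theory we refer to \cite{as,milnor}.

\bigskip{}

\textbf{Basic notation.} Smooth means $C^{\infty}$ and analytic means real analytic. We fix a manifold $Q$ of dimension $n$, with cotangent bundle $\pi:T^{\ast}Q\rightarrow Q$. The derivative of a function $F$ along a vector field $X$ is written $XF$, and $\{F,H\}=X_{H}F$. For a vector field $Z$ on $Q$ we put $P_{Z}(\alpha):=\langle\alpha,Z(\pi(\alpha))\rangle$. The annihilator of $W\subset T^{\ast}Q$ is $W^{0}\subset TQ$. As in \cite{gsz}, $Y\subset\mathcal{W}$ means that the section $Y$ takes its values in $\mathcal{W}$.

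\section{Some preliminary results}

\subsection{The two methods}

Let $H=\mathfrak{H}+h\circ\pi$ be a simple Hamiltonian. Here $h\in C^{\infty}(Q)$, and $\mathfrak{H}$ is the kinetic energy of a Riemannian metric, with fiber derivative $\mathbb{F}\mathfrak{H}:T^{\ast}Q\rightarrow TQ$. Let $W\subset T^{\ast}Q$ be a subbundle of rank $m$, with
\[
1\leq m<n,
\]
and let $\mathcal{W}\subset TT^{\ast}Q$ be its vertical lift. Fix a critical point $\alpha^{\bullet}=(q^{\bullet},0)$ of $X_{H}$. A \emph{control law} is a smooth vector field $Y\subset\mathcal{W}$. The system $(H,\mathcal{W})$ is \emph{stabilizable} at $\alpha^{\bullet}$ if this point is a Lyapunov stable equilibrium of $X_{H}+Y$ for some control law $Y$. A function is \emph{positive definite} if it vanishes at $\alpha^{\bullet}$ and is positive elsewhere. We take the following definitions from \cite{gsz}.

\begin{definition} A control law $Y$ with $Y(\alpha^{\bullet})=0$ is given by the \textbf{LCB method} if there are a smooth positive definite $\hat{H}$ and a function $\mu\geq0$ such that $(X_{H}+Y)\hat{H}=-\mu$. We then call $\hat{H}$ a \textbf{Lyapunov function}. \end{definition}

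\begin{definition} The \textbf{CH method} requires a smooth positive definite $\hat{H}$, a smooth bivector field $B$ on $T^{\ast}Q$ and a smooth vertical vector field $Z_{g}$ solving the matching conditions
\begin{equation}
Z_{g}\hat{H}=0,\qquad B^{\sharp}\circ d\hat{H}+Z_{g}-X_{H}\subset\mathcal{W}.\label{mc}
\end{equation}
The law is the vector field in $(\ref{mc})$ plus a dissipative term $Z_{d}\subset\mathcal{W}$. \end{definition}

\subsection{Potential-free systems}

\begin{definition} The system $(H,\mathcal{W})$ is \textbf{potential-free} if $dh\subset W$. \end{definition}

In that case $X_{\mathfrak{H}}-X_{H}$ is a control law which does not depend on the momenta and vanishes at $\alpha^{\bullet}$. So $H$ and $\mathfrak{H}$ have the same closed-loop systems, and \emph{from now on we take $h=0$ when dealing with a potential-free system}. If $Z\subset W^{0}$, then $P_{Z}$ is constant along $\mathcal{W}$, and so
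\begin{equation}
(X_{H}+Y)P_{Z}=\{P_{Z},H\}\qquad\text{for all }Y\subset\mathcal{W}.\label{pz}
\end{equation}
The right-hand side is a quadratic form on each fiber.

Suppose that the system is analytic. By a family of \emph{conserved momenta} we mean a map $J=(P_{Z_{1}},\dots,P_{Z_{s}})$ with $\{J,H\}=0$, where $Z_{1},\dots,Z_{s}$ are pointwise independent analytic sections of $W^{0}$ near $q^{\bullet}$. By $(\ref{pz})$, no control can change $J$. We allow $s=0$, in which case $J^{-1}(0)=T^{\ast}Q$.

\begin{definition} \label{lc}The system is \textbf{locally controllable} on $J^{-1}(0)$ if the following holds for every neighborhood $U$ of $q^{\bullet}$. All points of $J^{-1}(0)$ close enough to $\alpha^{\bullet}$ can be steered to $\alpha^{\bullet}$ in finite time, by a bounded measurable control, with the configuration remaining in $U$. \end{definition}

Neither the time, the speed nor the force is required to be small.

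\subsection{Tools from control theory}

Consider an analytic system $\dot{x}=f(x)+g(x)\,u$ on an open subset of $\mathbb{R}^{N}$, where $g$ has columns $g_{1},\dots,g_{m}$. We call a trajectory \emph{regular} on a time interval if no nonzero solution $\xi(t)$ of the adjoint linearized equation satisfies $\xi\,g\equiv0$ there. We shall use the following standard facts.

\begin{description}
\item [{F1}] (Nagano; see \cite[Ch. 5]{as}.) The trajectories through a point lie in an immersed submanifold whose tangent spaces are spanned by the Lie algebra generated by $f,g_{1},\dots,g_{m}$.
\item [{F2}] (Krener; see the proof in \cite[Ch. 8]{as}.) Suppose that this Lie algebra has rank $N$ at $x_{0}$, and let $\varepsilon>0$. Then there are $X_{1},\dots,X_{N}\in\{f,f+g_{1},\dots,f+g_{m}\}$ such that the map $(t_{1},\dots,t_{N})\mapsto e^{t_{N}X_{N}}\circ\dots\circ e^{t_{1}X_{1}}(x_{0})$ has rank $N$ at some point of $(0,\varepsilon)^{N}$.
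\item [{F3}] (See \cite{coron}.) For a fixed initial point, the endpoint map $u\mapsto x(T)$ is defined and smooth on an open subset of $L^{2}([0,T],\mathbb{R}^{m})$. Its differential is onto if and only if the trajectory is regular on $[0,T]$.
\item [{F4}] (Parametric transversality \cite{ar}.) Let $\mathcal{L}$ be a separable Hilbert manifold, $D\subset\mathbb{R}^{a}$ an open set and $\mathcal{L}\times D\rightarrow\mathbb{R}^{b}$ a smooth submersion, with $b>a$. Then, for a residual set of $u\in\mathcal{L}$, this map has no zero on $\{u\}\times D$.
\end{description}

\section{Obstructions for potential-free systems}

In this section the system need not be analytic. We use coordinates $(q,v)$ centered at $\alpha^{\bullet}$, where $v=\mathbb{F}\mathfrak{H}(\alpha)$ is the velocity. Every closed-loop vector field $X$ then satisfies $Xq^{i}=v^{i}$. Repeated indices are summed.

\subsection{The energy shaping method}

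\begin{theorem} \label{noch}For a potential-free system, the matching conditions $(\ref{mc})$ have no solution with $\hat{H}$ positive definite, not even locally around $\alpha^{\bullet}$. \end{theorem}

\emph{Proof.} Suppose that there is one. A smooth vector field that annihilates $\hat{H}$ must vanish at $\alpha^{\bullet}$, because its trajectory through that point stays in $\hat{H}^{-1}(0)$. This applies to the closed-loop vector field $X:=B^{\sharp}\circ d\hat{H}+Z_{g}$.

Put $E^{i}:=-B^{\sharp}\circ dq^{i}$. Since $Z_{g}$ is vertical and $B$ is antisymmetric,
\[
v^{i}=Xq^{i}=E^{i}\hat{H}.
\]
Take $Z\subset W^{0}$ with $Z(q^{\bullet})\neq0$. Write $P_{Z}=z_{i}(q)\,v^{i}$ and, using $(\ref{pz})$, $XP_{Z}=c_{ij}(q)\,v^{i}v^{j}$. The vector fields $E:=z_{i}E^{i}$ and $R:=c_{ij}v^{i}E^{j}$ satisfy
\[
E\hat{H}=P_{Z},\qquad R\hat{H}=XP_{Z},\qquad R(\alpha^{\bullet})=0.
\]
Hence $([X,E]-R)\hat{H}=0$, and therefore $[X,E](\alpha^{\bullet})=0$.

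Let $e:=E(\alpha^{\bullet})$. Evaluating $[X,E]q^{i}=X(Eq^{i})-Ev^{i}$ at $\alpha^{\bullet}$ gives $dv^{i}(e)=0$ for all $i$, and so $dP_{Z}(e)=0$. On the other hand, differentiating $E\hat{H}=P_{Z}$ at $\alpha^{\bullet}$ gives
\[
dP_{Z}(\alpha^{\bullet})=\operatorname{Hess}\hat{H}(e,\cdot).
\]
Thus $\operatorname{Hess}\hat{H}(e,e)=0$. The Hessian is positive semidefinite, so $\operatorname{Hess}\hat{H}(e,\cdot)=0$. Then $dP_{Z}(\alpha^{\bullet})=0$, which contradicts $Z(q^{\bullet})\neq0$.\ \ \ $\square$

\bigskip{}

By the maximality and equivalence theorems of \cite{gsz}, it follows that no control law has a simple Lyapunov function.

\subsection{The shape of Lyapunov functions}

Fix a closed coordinate ball $\mathcal{B}$ around $\alpha^{\bullet}$, so small that some constant vertical vector $\zeta$ lies outside $\mathcal{W}$ at every point of $\mathcal{B}$.

\begin{theorem} \label{euler}Consider a potential-free system, a continuous vector field $Y\subset\mathcal{W}$ and a smooth positive definite $\hat{H}$ with $(X_{H}+Y)\hat{H}\leq0$. Then, for almost every $c\in(0,\min_{\partial\mathcal{B}}\hat{H})$, the set $\Sigma_{c}:=\{\hat{H}\leq c\}\cap\mathcal{B}$ is a compact manifold with boundary, and $\chi(\Sigma_{c})=0$. \end{theorem}

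\emph{Proof.} Let $g_{1},\dots,g_{m}$ be a frame of $\mathcal{W}$ on $\mathcal{B}$, and define
\[
X:=X_{H}+Y-(g_{a}\hat{H})\,g_{a}=:X_{H}+u_{a}\,g_{a}.
\]
Then $X\hat{H}\leq-\sum_{a}(g_{a}\hat{H})^{2}$. Suppose that $X(\alpha)=0$. At $\alpha$ we have $v=0$, hence $X_{H}=0$, hence $u_{a}=0$. The last inequality gives $g_{a}\hat{H}(\alpha)=0$ as well. The function
\[
X\hat{H}=v^{i}\,\frac{\partial\hat{H}}{\partial q^{i}}+O(|v|^{2})+u_{a}\,g_{a}\hat{H}
\]
has a maximum at $\alpha$, and its last two terms are differentiable there, with zero differential. So $\partial\hat{H}/\partial q^{i}(\alpha)=0$. In other words, every zero of $X$ is a critical point of the restriction of $\hat{H}$ to the zero section.

By Sard's theorem, almost every $c$ is a regular value of $\hat{H}$ and of that restriction. For such a $c$, the field $X$ has no zero on $\partial\Sigma_{c}$. Since $X\hat{H}\leq0$, the linear homotopy from $X$ to $-\nabla\hat{H}$ has no zero there either. The dimension is even, so the Poincar\'e--Hopf theorem \cite[\S6]{milnor} says that $X/|X|$ has degree $\chi(\Sigma_{c})$ on $\partial\Sigma_{c}$.

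We finish as in Brockett's argument. For small $\varepsilon>0$, the field $X+\varepsilon\zeta$ has the same degree. It has no zero in $\mathcal{B}$, because at a zero we would have $v=0$ and $\zeta\in\mathcal{W}$. So the degree is $0$.\ \ \ $\square$

\begin{proposition} \label{flat}In the situation of Theorem \ref{euler}, $\alpha^{\bullet}$ is not an isolated critical point of $\hat{H}$. Consequently, in any chart $x$ centered at $\alpha^{\bullet}$, the germ of $\hat{H}$ is neither convex nor analytic, and it satisfies no bound $\hat{H}\geq a\,|x|^{l}$ with $a>0$ and $l\in\mathbb{N}$. \end{proposition}

\emph{Proof.} Suppose that the critical point is isolated. For small $c$, the flow of $-\nabla\hat{H}$ pushes $\Sigma_{c}$ into a ball contained in $\Sigma_{c}$. Then $\Sigma_{c}$ is contractible and $\chi(\Sigma_{c})=1$, against Theorem \ref{euler}.

A convex positive definite function has only one critical point. If $\hat{H}\geq a|x|^{l}$, its Taylor polynomial $T$ of degree $l$ satisfies $T\geq a|x|^{l}/2$ near $0$. The Bochnak--\L ojasiewicz inequality \cite{bl} states that $|x|\,|\nabla T|\geq a'\,|T|$ near $0$, for some $a'>0$. Since $\nabla(\hat{H}-T)=O(|x|^{l})$, the critical point would again be isolated. The same inequality, applied to $\hat{H}$, excludes the analytic case.\ \ \ $\square$

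\section{The LCB method for potential-free systems}

Throughout this section the system is analytic, potential-free and locally controllable on $J^{-1}(0)$. Take analytic coordinates $q$ centered at $q^{\bullet}$ and an analytic frame of $W$. Complete $J$ to analytic linear coordinates $(w,J)\in\mathbb{R}^{d}\times\mathbb{R}^{s}$ on the fibers, where $d=n-s$. On $J^{-1}(0)$ the equations of motion read
\begin{equation}
\dot{q}=A(q)\,w,\qquad\dot{w}=F(q,w)+G(q)\,u,\label{sys}
\end{equation}
with $A(q)$ and $G(q)$ injective and $F$ a quadratic form in $w$. We abbreviate them as $\dot{x}=f(x)+g(x)u$, with $x=(q,w)\in\mathbb{R}^{N}$ and $N=n+d$. We have $d\geq2$, for otherwise the configuration would be confined to a curve, against Definition \ref{lc}.

An \emph{affine law} is a smooth map $k(q,w)=a(q)+b(q)\,w$ with values in $\mathbb{R}^{m}$. Its \emph{support} is that of $(a,b)$, a subset of configuration space. In the next three subsections, $U$ is an arbitrary small open ball around $q=0$.

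\subsection{Closed trajectories through the rest state}

\begin{lemma} \label{loop}System $(\ref{sys})$ has a smooth periodic trajectory $\gamma(t)=(q(t),w(t))$, with a smooth control $u(t)$ of the same period $T$ and with $q(t)\in U$, such that:
\begin{enumerate}
\item $\gamma(0)=0$ and $u(0)\neq0$;
\item $q(t)\neq0$ and $w(t)\neq0$ for $0<t<T$;
\item on $[0,T)$, $\gamma$ is injective and $q$ takes each value at most twice;
\item on $[0,T)$, $q$ takes the value $q(T/2)$ only once;
\item $\gamma$ is regular on every interval.
\end{enumerate}
\end{lemma}

\emph{Proof.} By local controllability and \textbf{F1}, the Lie algebra of $(\ref{sys})$ has rank $N$ at $0$. Consider a trajectory given by \textbf{F2}, with $x_{0}=0$ and $\varepsilon$ small. We claim that it is regular. If $\xi g\equiv0$, then $\xi f=\xi X_{i}$ is constant on the $i$-th arc. As $\xi f$ is continuous and $f(0)=0$, all these constants are zero. They are the pairings of the final value of $\xi$ with the partial derivatives of the map in \textbf{F2}. Hence $\xi=0$.

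Continue this trajectory back to $0$, by Definition \ref{lc}. We get a control $\bar{u}$ on some interval $[0,T]$. Let $\mathcal{E}$ be the endpoint map, restricted to the open set of controls for which the configuration stays in $U$. Then $\mathcal{E}(\bar{u})=0$, and $d\mathcal{E}(\bar{u})$ is onto by \textbf{F3}.

Let $\mathcal{H}$ be the Hilbert space of $T$-periodic controls whose Fourier coefficients satisfy $\sum_{l}e^{2|l|}|\hat{u}_{l}|^{2}<\infty$. Its elements are analytic, and it is dense in $L^{2}$. So $d\mathcal{E}(\bar{u})$ maps some $N$-dimensional subspace $V\subset\mathcal{H}$ onto $\mathbb{R}^{N}$. By the implicit function theorem, any element of $\mathcal{H}$ that is $L^{2}$-close to $\bar{u}$ becomes a zero of $\mathcal{E}$ after adding a small element of $V$. Therefore
\[
\mathcal{L}:=\{u\in\mathcal{H}:\ \mathcal{E}(u)=0,\ d\mathcal{E}(u)\text{ is onto}\}
\]
is a nonempty separable Hilbert manifold. The trajectory of any $u\in\mathcal{L}$ is periodic. Along it, the functions $\xi g$ are analytic in $t$, so point $5$ holds.

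Fix $0<t_{1}<\dots<t_{l}<T$. Using point $5$ on the successive intervals, we see that the differential of $u\mapsto(\gamma(t_{1}),\dots,\gamma(t_{l}),\gamma(T))$ is onto on $L^{2}$, and then on $\mathcal{H}$ by density. So $u\mapsto(\gamma(t_{1}),\dots,\gamma(t_{l}))$ is a submersion on $\mathcal{L}$. This map is jointly smooth in $u$ and the times. Now consider the following coincidences, for distinct times in $(0,T)$.
\[
\begin{array}{l|c|c}
\text{coincidence} & \text{free times} & \text{equations}\\
\hline
q(t)=0 & 1 & n\\
w(t)=0 & 1 & d\\
\gamma(t_{1})=\gamma(t_{2}) & 2 & n+d\\
q(t_{1})=q(t_{2})=q(t_{3}) & 3 & 2n\\
q(t)=q(T/2),\ t\neq T/2 & 1 & n
\end{array}
\]
Since $n,d\geq2$, \textbf{F4} gives a residual subset of $\mathcal{L}$ on which none of them occurs. This proves points $2$ to $4$.

Finally, the open condition $u(0)\neq0$ is dense in $\mathcal{L}$. Otherwise, for some $u$, evaluation at $t=0$ would vanish on $\ker d\mathcal{E}(u)\cap\mathcal{H}$. It would then factor through $d\mathcal{E}(u)$ and be $L^{2}$-continuous on trigonometric polynomials, which is false.\ \ \ $\square$

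\subsection{Orbital stabilization by \emph{affine} laws}

\begin{lemma} \label{orb}There is an affine law $k$, with compact support in $U$, such that $\gamma$ is an exponentially stable periodic orbit of $f+gk$. \end{lemma}

\emph{Proof.} We first construct an affine law $k_{0}$ with
\begin{equation}
k_{0}(\gamma(t))=u(t)\qquad\text{for all }t.\label{real}
\end{equation}
By a partition of unity in $q$, it is enough to do so over a small neighborhood $O$ of each point $\bar{q}$ of the curve $q(t)$. By compactness, the times with $q(t)\in O$ are close to those with $q(t)=\bar{q}$.

If $\bar{q}\neq0$, there are one or two such times $t_{i}$, and $\dot{q}(t_{i})\neq0$. Choose smooth functions $\tau_{i}$ on $O$ with $\tau_{i}(q(t))=t$ for $t$ near $t_{i}$, and put $u_{i}:=u\circ\tau_{i}$. If there is one time, take $k_{0}:=u_{1}$. If there are two, then $w(t_{1})\neq w(t_{2})$. Choose a linear form $\ell$ that separates these vectors, put $\ell_{i}(q):=\ell(w(\tau_{i}(q)))$, and take
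\[
k_{0}:=u_{1}+\frac{\ell(w)-\ell_{1}}{\ell_{2}-\ell_{1}}\,(u_{2}-u_{1}).
\]

If $\bar{q}=0$, the only time is $t=0$. There $\dot{q}=0$, while $\dot{w}=Gu\neq0$ and $\ddot{q}=AGu\neq0$. Choose linear forms $L$ and $\ell$ with $L(\ddot{q}(0))>0$ and $\ell(\dot{w}(0))\neq0$. Then $L(q(t))=\sigma^{2}$ for a smooth local coordinate $\sigma$ on the time axis. By Whitney's theorem \cite{whitney}, a smooth even function of $\sigma$ is a smooth function of $\sigma^{2}$. So we can write
\[
u(t)=u_{0}(\sigma^{2})+\sigma\,u_{1}(\sigma^{2}),\qquad\ell(w(t))=\ell_{0}(\sigma^{2})+\sigma\,\ell_{1}(\sigma^{2}),
\]
where the four functions are smooth near $0$ and $\ell_{1}(0)\neq0$. Evaluating them at $L(q)$, take
\[
k_{0}:=u_{0}+\frac{\ell(w)-\ell_{0}}{\ell_{1}}\,u_{1}.
\]
This proves $(\ref{real})$, with $k_{0}$ compactly supported in $U$.

We now correct the multipliers. By points $2$ and $4$ of Lemma \ref{loop}, there are a neighborhood $O\subset U$ of $q(T/2)$ and a smooth $\tau:O\rightarrow(0,T)$ such that $\tau(q(t))=t$ whenever $t\in[0,T]$ and $q(t)\in O$. Take a compact interval $I$ around $T/2$ with $q(I)\subset O$, and $\vartheta\in C_{c}^{\infty}(O)$ equal to $1$ on $q(I)$. Given a smooth matrix function $K(t)$, supported in $I$ and with $K\dot{\gamma}=0$, define
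\[
k(x):=k_{0}(x)+\vartheta(q)\,K(\tau(q))\,\bigl(x-\gamma(\tau(q))\bigr).
\]
This is an affine law. The added term vanishes on $\gamma$, and its differential at $\gamma(t)$ is $K(t)$.

Let $\Phi(t)$ be the linearized flow of $f+gk_{0}$ along $\gamma$, so that $\Phi(t)\dot{\gamma}(0)=\dot{\gamma}(t)$. Let $\Pi:\mathbb{R}^{N}\rightarrow\mathbb{R}^{N-1}$ be a linear map with kernel $\mathbb{R}\dot{\gamma}(0)$. Take a nonzero smooth function $\kappa\geq0$ supported in $I$, and put
\[
C(t):=\Pi\,\Phi(t)^{-1}g(\gamma(t)),\qquad\Lambda(t):=\int_{t}^{T}\kappa\,CC^{\top}dt'.
\]
The matrix $\Lambda(0)$ is invertible. Indeed, if $\Lambda(0)y=0$, then $\xi:=y^{\top}\Pi\Phi^{-1}$ annihilates $g$ on an interval. On that interval $\xi$ also solves the open-loop adjoint equation, so $y=0$ by point $5$. For $\varepsilon>0$ take
\[
K:=-\kappa\,C^{\top}(\varepsilon+\Lambda)^{-1}\,\Pi\,\Phi^{-1}.
\]
If $\delta x$ solves the linearization of $f+gk$, then $z:=\Pi\Phi^{-1}\delta x$ solves $\dot{z}=\dot{\Lambda}(\varepsilon+\Lambda)^{-1}z$. Hence $z(t)=(\varepsilon+\Lambda(t))(\varepsilon+\Lambda(0))^{-1}z(0)$. The monodromy on $\mathbb{R}^{N}/\mathbb{R}\dot{\gamma}(0)$ is therefore $\varepsilon(\varepsilon+\Lambda(0))^{-1}$, followed by the fixed map induced by $\Phi(T)$. For small $\varepsilon$ it is a contraction.\ \ \ $\square$

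\subsection{Switching off the law near the target}

The orbit $\gamma$ passes through $0$, so a tube around it is an invariant neighborhood of $0$. However, $k(0)\neq0$. We must remove the law over a neighborhood of $q=0$ without losing the invariance.

\begin{definition} A \textbf{barrier} over $U$ for a vector field $X$ is a smooth function $\phi$, defined on an open neighborhood of $0$ in $U\times\mathbb{R}^{d}$, such that $\phi(0)<1$, the set $\{\phi\leq2\}$ is compact, and $X\phi<0$ on the \textbf{shell} $\{1\leq\phi\leq2\}$. \end{definition}

\begin{proposition} \label{hole}There is an affine law, with compact support in $U\setminus\{0\}$, whose closed-loop vector field has a barrier over $U$. \end{proposition}

\emph{Proof.} Let $X:=f+gk$, with $k$ as in Lemma \ref{orb}. By the converse Lyapunov theorem \cite{wilson}, there is a smooth $\phi\geq0$ on a neighborhood of $\gamma$ in $U\times\mathbb{R}^{d}$ which vanishes exactly on $\gamma$ and has $X\phi<0$ elsewhere. After restricting $\phi$ and multiplying it by a constant, we can assume that $\{\phi\leq3\}$ is compact. Choose $\eta,M>0$ such that
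\[
X\phi\leq-3\eta\quad\text{and}\quad|(gk)\phi|\leq M\qquad\text{on }\ \mathcal{C}:=\{1/2\leq\phi\leq3\}.
\]
Since $0\notin\mathcal{C}$, there is $\varsigma>0$ such that $|w|\geq\varsigma$ at all points of $\mathcal{C}$ with $|q|\leq\varsigma$.

Let $\beta:\mathbb{R}^{n}\rightarrow[0,1]$ be smooth, supported in the unit ball and equal to $1$ near $0$. For $0<\delta\leq\varsigma$ put
\[
k_{\delta}:=\bigl(1-\beta(q/\delta)\bigr)\,k,\qquad X_{\delta}:=f+gk_{\delta}.
\]
This is not a small perturbation of $X$. But trajectories in $\mathcal{C}$ cross its support in a time $O(\delta)$, and we can compensate for it by a small change of $\phi$. Take smooth functions
\begin{itemize}
\item $\theta$ on $\mathbb{R}$, with compact support, $\theta'\geq M$ on $[-1,1]$ and $\theta'\geq-\eta$ everywhere (this is possible if the support is long enough);
\item $\beta_{1}:\mathbb{R}^{n}\rightarrow[0,1]$, with compact support and equal to $1$ on the unit ball;
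\item $\omega:\mathbb{R}^{d}\rightarrow[0,1]$, vanishing near $0$ and equal to $1$ for $|w|\geq\varsigma$.
\end{itemize}
With $e:=A(0)w/|A(0)w|$, define
\[
\Psi(z,w):=\frac{\omega(w)}{|A(0)w|}\ \theta(z\cdot e)\ \beta_{1}\bigl(z-(z\cdot e)e\bigr).
\]
This function is smooth and vanishes for $z$ outside a fixed ball. Also,
\[
\partial_{z}\Psi\cdot A(0)w=\omega(w)\,\theta'(z\cdot e)\,\beta_{1}\bigl(z-(z\cdot e)e\bigr).
\]
The last expression is at least $-\eta$ everywhere, and at least $M$ if $|z|\leq1$ and $|w|\geq\varsigma$. So on $\mathcal{C}$, for $z=q/\delta$, it is at least $M\beta(z)-\eta$.

Put $\phi_{\delta}:=\phi-\delta\,\Psi(q/\delta,w)$. On the support of the correction we have $A(q)=A(0)+O(\delta)$. Therefore, uniformly on $\mathcal{C}$,
\begin{align*}
X_{\delta}\phi_{\delta} & =X\phi-\beta\,(gk)\phi-\partial_{z}\Psi\cdot A(q)w-\delta\,\partial_{w}\Psi\cdot(F+Gk_{\delta})\\
 & \leq-3\eta+M\beta-(M\beta-\eta)+O(\delta)=-2\eta+O(\delta).
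\end{align*}
For small $\delta$ this is negative, and $|\phi_{\delta}-\phi|<1/2$ on $\{\phi\leq3\}$. Restrict $\phi_{\delta}$ to $\{\phi<3\}$. Then $\phi_{\delta}(0)=0$, the set $\{\phi_{\delta}\leq2\}$ is a closed subset of the compact set $\{\phi\leq5/2\}$, and the shell lies in $\mathcal{C}$. So $\phi_{\delta}$ is a barrier for $X_{\delta}$.\ \ \ $\square$

\subsection{The control law and its Lyapunov function}

Because $F$ is quadratic in $w$, the change of variables $(q,w,t)\mapsto(q,\lambda w,t/\lambda)$, with $\lambda>0$, transforms the closed loop of $a+bw$ into that of
\begin{equation}
\lambda^{2}a+\lambda\,b\,w.\label{scal}
\end{equation}
It transforms a barrier $\phi$ into the barrier $\phi(q,w/\lambda)$. We can now prove our main result.

\begin{theorem} \label{main}Let $(H,\mathcal{W})$ be an analytic potential-free system which is locally controllable on $J^{-1}(0)$, for some (possibly empty) family $J$ of conserved momenta. Then the LCB method stabilizes it at $\alpha^{\bullet}$. More precisely, there are a smooth control law $Y$, affine in the momenta and with $Y(\alpha^{\bullet})=0$, and a smooth Lyapunov function for $X_{H}+Y$. If $h=0$, the law vanishes to infinite order on $T_{q^{\bullet}}^{\ast}Q$. \end{theorem}

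\emph{Proof.} We construct, by induction, balls $U_{i}$ around $0$, affine laws $k_{i}=a_{i}+b_{i}w$ with compact support in $U_{i}\setminus\{0\}$, and barriers $\phi_{i}$ over $U_{i}$ for $f+gk_{i}$. Let $-\eta_{i}<0$ denote the maximum of $(f+gk_{i})\phi_{i}$ on the shell of $\phi_{i}$.

At step $i$, choose $U_{i}$ inside the previous balls, of radius at most $1/i$ and disjoint from the supports of $k_{1},\dots,k_{i-1}$. Apply Proposition \ref{hole} in $U_{i}$. Then rescale as in $(\ref{scal})$, with $\lambda$ so small that
\begin{enumerate}
\item $\|a_{i}\|_{C^{i}}+\|b_{i}\|_{C^{i}}\leq2^{-i}$;
\item $|w|\leq1/i$ on $\{\phi_{i}\leq2\}$;
\item $|(gk_{i})\phi_{l}|\leq2^{-i}\eta_{l}$ on the shell of $\phi_{l}$, for each $l<i$.
\end{enumerate}
By point $1$, the sum $k:=\sum_{i\geq1}k_{i}$ is a smooth affine law. It vanishes to infinite order at $q=0$, since each term vanishes near $q=0$. On the shell of $\phi_{l}$ the terms with $i<l$ are zero, so point $3$ gives
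\begin{equation}
(f+gk)\,\phi_{l}\leq-\eta_{l}+\sum_{i>l}2^{-i}\eta_{l}<0.\label{neg}
\end{equation}

Now we return to $T^{\ast}Q$. Let $Y$ be the law $u=k(q,w)$, taken independent of $J$ and extended by zero outside $T^{\ast}U_{1}$. The field $X:=X_{H}+Y$ preserves $J$ and equals $f+gk$ on $J^{-1}(0)$. By $(\ref{neg})$ and compactness, there are numbers $\rho_{i}\in(0,1/i)$ such that $X\phi_{i}<0$ whenever $(q,w)$ is in the shell of $\phi_{i}$ and $|J|^{2}\leq2\rho_{i}$.

Let $\varrho$ be a smooth non-increasing function, equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. The functions
\[
\psi_{i}:=\varrho(\phi_{i})\ \varrho\bigl(|J|^{2}/\rho_{i}\bigr),
\]
extended by zero, are smooth and have compact supports that shrink to $\alpha^{\bullet}$. They satisfy $0\leq\psi_{i}\leq1$, $\psi_{i}(\alpha^{\bullet})=1$ and $X\psi_{i}\geq0$. Hence
\[
\hat{H}:=\sum_{i\geq1}\frac{2^{-i}}{1+\|\psi_{i}\|_{C^{i}}}\,(1-\psi_{i})
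\]
is smooth and positive definite, and $\mu:=-X\hat{H}$ is non-negative.\ \ \ $\square$

\begin{remark} The affine form is what gives smoothness at $\alpha^{\bullet}$. A general law rescales to $\lambda^{2}k(q,w/\lambda)$, whose derivatives in $w$ of order two or more do not become small with $\lambda$. \end{remark}

\begin{remark} If $J$ is empty, the stability is robust. By $(\ref{neg})$, each neighborhood $\{\phi_{i}\leq2\}$ remains positively invariant under all persistent disturbances below some size depending on $i$, including those along the unactuated directions. \end{remark}

\begin{remark} The hypothesis $dh\subset W$ cannot be dropped. Take $H=\frac{1}{2}(p_{1}^{2}+p_{2}^{2})-\frac{1}{2}q_{1}^{2}+q_{1}q_{2}^{3}$, with $W$ spanned by $dq_{2}$. Then $\ddot{q}_{1}=q_{1}-q_{2}^{3}$ and $\ddot{q}_{2}$ is free, so the system is locally controllable. But for every smooth law vanishing at the origin, the linearization has the eigenvalue $1$. \end{remark}

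\section{Stabilizability criteria}

The LCB method is maximal among the Lyapunov based methods. As noted in \cite{gsz}, a stable equilibrium need not have a smooth Lyapunov function, so some stabilizable systems might still escape it. We show that this does not happen in two classes.

\subsection{The generic case}

Given $v\in W_{q^{\bullet}}^{0}$, extend it to a section $Z\subset W^{0}$ and define the quadratic form
\[
\mathcal{Q}_{v}:=\{P_{Z},H\}\big|_{W_{q^{\bullet}}}.
\]
It does not depend on the extension, by the Leibniz rule and because $P_{Z}$ vanishes on $W$. We say that the system is \emph{generic} at $q^{\bullet}$ if one of the following holds:
\begin{description}
\item [{(a)}] $\mathcal{Q}_{v}$ is definite for some $v$;
\item [{(b)}] $\mathcal{Q}_{v}$ takes both signs for every $v\neq0$.
\end{description}
These conditions define an open set of linear maps $v\mapsto\mathcal{Q}_{v}$. The set is also dense: if both fail, then $\mathcal{Q}_{v}$ is semidefinite for some $v\neq0$, and a small perturbation gives (a).

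\begin{theorem} \label{gen}For an analytic potential-free system which is generic at $q^{\bullet}$, the following statements are equivalent.
\begin{enumerate}
\item The system is stabilizable at $\alpha^{\bullet}$.
\item The LCB method stabilizes it, with a law affine in the momenta.
\item Condition (b) holds.
\end{enumerate}
\end{theorem}

\emph{Proof.} Clearly $2$ implies $1$.

Assume $3$. If $V$ is a section of $\mathcal{D}:=\mathbb{F}\mathfrak{H}(W)$, the value of $\mathcal{Q}_{v}$ at $\mathbb{F}\mathfrak{H}^{-1}(V(q^{\bullet}))$ is minus the scalar product of $\nabla_{V}V$ and $v$, where $\nabla$ is the Levi-Civita connection. So (b) says that every nonzero linear component of the vector-valued form $V\mapsto\nabla_{V}V\bmod\mathcal{D}$ takes both signs at $q^{\bullet}$. Bullo and Lewis \cite{bule} proved that an analytic system with this property is small-time locally controllable from rest at $q^{\bullet}$, with bounded controls. The symmetry $(q,p,t)\mapsto(q,-p,-t)$ then gives Definition \ref{lc}, with $J$ empty, and Theorem \ref{main} gives $2$.

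It remains to see that (a) excludes $1$. (It is a known obstruction to controllability \cite{bule}.) Take $Z\subset W^{0}$ with $\{P_{Z},H\}$ positive definite on $W_{q^{\bullet}}$. Let $Z_{1},\dots,Z_{n-m}$ be a local frame of $W^{0}$. Choose functions $\varphi_{i}$ on $Q$ with $\varphi_{i}=0$ and $\mathbb{F}\mathfrak{H}(d\varphi_{i})=Z_{i}$ at $q^{\bullet}$. For $P:=P_{Z}+\kappa\sum_{i}\varphi_{i}P_{Z_{i}}$ we have, on $T_{q^{\bullet}}^{\ast}Q$,
\[
\{P,H\}=\{P_{Z},H\}+\kappa\sum\nolimits_{i}P_{Z_{i}}^{2}.
\]
This form is positive definite if the constant $\kappa$ is large. By $(\ref{pz})$, there is $c>0$ such that $\dot{P}\geq c\,P^{2}$ on a fixed compact neighborhood of $\alpha^{\bullet}$, whatever the control. Every trajectory that starts with $P>0$ leaves that neighborhood.\ \ \ $\square$

\subsection{Free-floating systems}

We call a potential-free system \emph{free-floating} if, near $q^{\bullet}$, $W^{0}$ has a frame $Z_{1},\dots,Z_{n-m}$ which is a basis of a Lie algebra of Killing vector fields. This is the situation of a mechanism with a free symmetry and a fully actuated shape. The momenta $J=(P_{Z_{i}})$ are conserved, so the system is not controllable, nor even accessible, on $T^{\ast}Q$. The distribution $\mathcal{D}=\mathbb{F}\mathfrak{H}(W)$ is the horizontal distribution of the mechanical connection.

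\begin{theorem} \label{ff}For an analytic free-floating system, the following statements are equivalent.
\begin{enumerate}
\item The system is stabilizable at $\alpha^{\bullet}$.
\item The LCB method stabilizes it, with a law affine in the momenta.
\item $\mathcal{D}$ is bracket generating at $q^{\bullet}$.
\end{enumerate}
\end{theorem}

\emph{Proof.} Assume $3$. Here $J^{-1}(0)=W$, so the matrix $G$ in $(\ref{sys})$ is invertible and any Lipschitz function $w(t)$ can be produced. From a state near $0$, bring $w$ linearly to zero in unit time. By the Chow--Rashevskii theorem \cite[Ch. 5]{as}, the resulting configuration is joined to $0$, inside $U$, by finitely many integral arcs of the columns of $\pm A$. Run each arc from rest to rest. This proves local controllability on $J^{-1}(0)$, and Theorem \ref{main} gives $2$, which implies $1$.

Suppose now that $3$ fails. The rank of the Lie closure of $\mathcal{D}$ is constant along $\mathcal{D}$, by \textbf{F1}. It is also constant along each $Z_{i}$, whose flow preserves the metric and $W^{0}$, and hence $\mathcal{D}$. So the rank is constant near $q^{\bullet}$, and less than $n$. The Frobenius theorem gives a function $\varphi$ with $d\varphi\neq0$ and $d\varphi|_{\mathcal{D}}=0$. Then $\mathbb{F}\mathfrak{H}(d\varphi)=\sum_{i}c_{i}Z_{i}$ with $c(q^{\bullet})\neq0$, and $\dot{\varphi}=c(q)\cdot J$ along every trajectory. If we start with $J=\varepsilon\,c(q^{\bullet})$, $\varepsilon>0$, then $\dot{\varphi}\geq\varepsilon|c(q^{\bullet})|^{2}/2$ as long as $q$ stays in a fixed neighborhood of $q^{\bullet}$. So $1$ fails.\ \ \ $\square$

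\subsection{Examples}

Consider a rigid body, with $Q=SO(3)$, actuated by torques about its first two principal axes. The unactuated equation for the body angular momentum $\Pi$ is
\[
\dot{\Pi}_{3}=\left(I_{2}^{-1}-I_{1}^{-1}\right)\Pi_{1}\,\Pi_{2}.
\]
If $I_{1}\neq I_{2}$, condition (b) holds and Theorem \ref{gen} applies. If $I_{1}=I_{2}$, the system is free-floating with $J=\Pi_{3}$. The rotations about the first two axes generate $\mathfrak{so}(3)$, so Theorem \ref{ff} applies. Thus, for all moments of inertia, any given attitude can be made Lyapunov stable by a smooth time-invariant law.

Consider next a planar body with moment of inertia $I$, actuated by a torque and by a body-fixed force through its center of mass. If $(P_{1},P_{2})$ is the linear momentum in the body frame, with the first axis along the force, and $\Pi$ is the angular momentum, then $\dot{P}_{2}=-P_{1}\Pi/I$. Condition (b) holds again.

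In both examples the CH method gives no control law (Theorem \ref{noch}), and no Lyapunov function is analytic (Proposition \ref{flat}).

\bigskip{}

Two questions remain open. We have not treated the systems with a semidefinite form $\mathcal{Q}_{v}$, beyond those covered by Theorems \ref{main}, \ref{gen} and \ref{ff}. Also, Proposition \ref{flat} excludes analytic Lyapunov functions, but we do not know whether a potential-free system can ever be stabilized by an analytic control law.

\begin{thebibliography}{99}
\bibitem{ar}R. Abraham and J. Robbin, \emph{Transversal Mappings and Flows}, Benjamin, 1967.

\bibitem{as}A. Agrachev and Yu. Sachkov, \emph{Control Theory from the Geometric Viewpoint}, Springer, 2004.

\bibitem{bl}J. Bochnak and S. \L ojasiewicz, A converse of the Kuiper--Kuo theorem, in \emph{Proceedings of Liverpool Singularities Symposium I}, Lecture Notes in Math. 192, Springer, 1971, 254--261.

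\bibitem{bv}C. Bonatti and J. Villadelprat, The index of stable critical points, \emph{Topology Appl.} 126 (2002), 263--271.

\bibitem{brockett}R. W. Brockett, Asymptotic stability and feedback stabilization, in \emph{Differential Geometric Control Theory}, Birkh\"auser, 1983, 181--191.

\bibitem{bru}P. Brunovsk\'y, Controllability and linear closed-loop controls in linear periodic systems, \emph{J. Differential Equations} 6 (1969), 296--313.

\bibitem{bule}F. Bullo and A. D. Lewis, Low-order controllability and kinematic reductions for affine connection control systems, \emph{SIAM J. Control Optim.} 44 (2005), 885--908.

\bibitem{bi}C. I. Byrnes and A. Isidori, On the attitude stabilization of rigid spacecraft, \emph{Automatica} 27 (1991), 87--95.

\bibitem{chang}D. E. Chang, On the method of interconnection and damping assignment passivity-based control for the stabilization of mechanical systems, \emph{Regul. Chaotic Dyn.} 19 (2014), 556--575.

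\bibitem{cblmw}D. E. Chang, A. M. Bloch, N. E. Leonard, J. E. Marsden and C. A. Woolsey, The equivalence of controlled Lagrangian and controlled Hamiltonian systems, \emph{ESAIM Control Optim. Calc. Var.} 8 (2002), 393--422.

\bibitem{clss}F. H. Clarke, Yu. S. Ledyaev, E. D. Sontag and A. I. Subbotin, Asymptotic controllability implies feedback stabilization, \emph{IEEE Trans. Automat. Control} 42 (1997), 1394--1407.

\bibitem{coron}J.-M. Coron, \emph{Control and Nonlinearity}, American Mathematical Society, 2007.

\bibitem{ep}A. Enciso and D. Peralta-Salas, Stability and instability for particle dynamics in magnetic fields, arXiv:2610.27893.

\bibitem{hocs}S. Grillo, Higher order constrained Hamiltonian systems, \emph{J. Math. Phys.} 50 (2009), 082901.

\bibitem{gym}S. Grillo, J. E. Marsden and S. Nair, Lyapunov constraints and global asymptotic stabilization, \emph{J. Geom. Mech.} 3 (2011), 145--196.

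\bibitem{gsz}S. Grillo, L. Salomone and M. Zuccalli, On the relationship between the energy shaping and the Lyapunov constraint based methods, arXiv:1601.03975.

\bibitem{gsz2}S. Grillo, L. Salomone and M. Zuccalli, Asymptotic stabilizability of underactuated Hamiltonian systems with two degrees of freedom, arXiv:1604.08475.

\bibitem{kz}A. M. Kovalev and A. L. Zuyev, On nonasymptotic stabilization of controllable systems, in \emph{Proceedings of MTNS}, Perpignan, 2000.

\bibitem{kk}M. D. Kvalheim and D. E. Koditschek, Necessary conditions for feedback stabilization and safety, arXiv:2106.00215.

\bibitem{milnor}J. Milnor, \emph{Topology from the Differentiable Viewpoint}, University Press of Virginia, 1965.

\bibitem{morin}P. Morin, C. Samson, J.-B. Pomet and Z.-P. Jiang, Time-varying feedback stabilization of the attitude of a rigid spacecraft with two controls, \emph{Systems Control Lett.} 25 (1995), 375--385.

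\bibitem{rey}M. Reyhanoglu, A. van der Schaft, N. H. McClamroch and I. Kolmanovsky, Dynamics and control of a class of underactuated mechanical systems, \emph{IEEE Trans. Automat. Control} 44 (1999), 1663--1671.

\bibitem{sontag}E. D. Sontag, Universal nonsingular controls, \emph{Systems Control Lett.} 19 (1992), 221--224.

\bibitem{whitney}H. Whitney, Differentiable even functions, \emph{Duke Math. J.} 10 (1943), 159--160.

\bibitem{wilson}F. W. Wilson, Smoothing derivatives of functions and applications, \emph{Trans. Amer. Math. Soc.} 139 (1969), 413--428.
\end{thebibliography}

\end{document}
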